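# A Short Convergence Proof of the Parallel Alternating Two-stage Iterative Algorithm for Linear Complementarity Problems with H₊-matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duan and Yu's convergence theorem for the parallel alternating two-stage algorithm is given a short, self-contained proof. As in their theorem, the coefficient matrix is an H-matrix with positive diagonal, the splittings are H-compatible, the subproblem matrices have positive diagonals, and the weights are nonnegative. One contraction estimate shows that the problem and all its subproblems are uniquely solvable and that the iterates converge geometrically, for any positive numbers of inner iterations. No iteration matrix is formed, and the only theorem quoted is the contraction principle. The same estimate covers the relaxed algorithm for relaxation factors in an interval containing $(0,1]$.

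## KEYWORDS

linear complementarity problem; two-stage multisplitting; H-matrix; contraction; convergence

## INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(A,q)$ asks for a vector $z$ with

$$
z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0. \tag{1}
$$

Duan and Yu [1] solve it by a parallel method in which each processor alternates between two inner splittings. Their convergence proof follows the established route for splitting methods [2, 3] and two-stage methods [4, 5]. It quotes a solvability theorem and obtains a componentwise error bound by distinguishing signs. It then inverts comparison matrices, assembles the inner steps into an iteration matrix, telescopes a matrix sum, and applies a lemma on infinite matrix products. The later analysis of a related method by Liu and Li [6] also uses sign cases and powers of iteration matrices.

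This article replaces all of these steps by one observation. A subproblem involves three vectors: its unknown, the last inner iterate and the outer iterate. In projection form, it is a contraction in all three together. This gives Theorems 3.1, 3.2 and 4.1 of [1], with an explicit rate.

The ingredients are classical. Projection forms were used by Mangasarian [7] and Ahn [8]. Ahn's estimate for triangular splittings is the closest precedent, and a recent version, which still passes through an iteration matrix, is [9, Lemma 5.2]. Weighted maximum norms are standard for two-stage methods [5], and the weight used below also appears in [1, 6]. Contractions in several arguments come from the theory of asynchronous iterations [10, 11]. The contribution here is to apply such an estimate to the equation that defines a subproblem, before that equation is solved.

Inequalities and absolute values are entrywise, $v_+=\max(v,0)$, and $e=(1,\dots,1)^T$. The comparison matrix $\langle B\rangle$ has diagonal entries $|b_{jj}|$ and off-diagonal entries $-|b_{jl}|$. The matrix $B$ is an *H-matrix* if $\langle B\rangle$ is nonsingular and $\langle B\rangle^{-1}\ge0$. It is an *H₊-matrix* if its diagonal is also positive.

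**Definition 1.1** A *two-stage multisplitting* of $A$ consists of splittings

$$
A=M_i-N_i,\qquad M_i=P_i-Q_i=R_i-S_i\qquad(i=1,\dots,\alpha)
$$

and nonnegative diagonal matrices $E_i$ with $\sum_iE_i=I$. It is *H-compatible* if, for every $i$,

$$
\langle A\rangle\le\langle M_i\rangle-|N_i|,\qquad
\langle M_i\rangle\le\langle P_i\rangle-|Q_i|,\qquad
\langle M_i\rangle\le\langle R_i\rangle-|S_i|. \tag{2}
$$

This includes the customary formulation with equalities.

**Lemma 1.1** A vector $y$ solves $\mathrm{LCP}(B,b)$ if and only if $y=((I-B)y-b)_+$.

*Proof.* Put $w=By+b$. The problem says that $\min(y,w)=0$, and $\min(y,w)=y-(y-w)_+$. ∎

## PARALLEL ALTERNATING TWO-STAGE ITERATIVE ALGORITHM

The method of [1] can be written as follows.

**Algorithm 2.1**

*Step 1.* Choose any $z^0\in\mathbb R^n$ and any inner starting vectors $y_i^{0,0}\in\mathbb R^n$. Put $k=0$.

*Step 2.* For each $i$ in parallel, choose an integer $s(k,i)\ge1$. For $l=0,\dots,s(k,i)-1$, compute

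$$
y_i^{k,l+1/2}\ \text{ solving }\ \mathrm{LCP}\big(P_i,\ q-Q_iy_i^{k,l}-N_iz^k\big), \tag{3}
$$

$$
y_i^{k,l+1}\ \text{ solving }\ \mathrm{LCP}\big(R_i,\ q-S_iy_i^{k,l+1/2}-N_iz^k\big). \tag{4}
$$

Call the last vector computed $z^{k,i}$.

*Step 3.* Form $z^{k+1}=\sum_iE_iz^{k,i}$.

*Step 4.* Take $y_i^{k+1,0}$ to be either $z^{k+1}$ or $z^{k,i}$. Increase $k$ by one and repeat from Step 2.

**Notice 2.1** The stopping test is omitted so that the whole sequence can be studied. The inner restart is not specified in [1], whose estimates use $y_i^{k,0}=z^k$. Step 4 allows this choice and also lets a processor continue from its own last vector. Since $s(k,i)$ is arbitrary, both the stationary and the nonstationary method are included.

**Notice 2.2** The condition $E_i\ge0$ is not listed in Definition 1.1 of [1], but it appears in Notice 2.1 there and is used in the proof. It cannot be dropped. Take $n=1$, $q=-1$, $A=M_1=M_2=P_1=R_1=1$, $P_2=R_2=2$, $E_1=-3$, $E_2=4$ and $s(k,i)=1$. Then $y_i^{k,0}=z^k=2$ gives $z^{k+1}=-3+4\cdot\frac54=2$, while the solution is $1$.

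## THE CONVERGENCE OF PARALLEL ALTERNATING TWO-STAGE ITERATIVE ALGORITHM

The standing hypothesis is the following.

**(H)** $A$ is an H₊-matrix, the two-stage multisplitting is H-compatible, and every $P_i$ and $R_i$ has a positive diagonal.

All three theorems of [1] assume (H). Their further assumption that $M_i,P_i,R_i$ are H₊-matrices will not be used.

Let $d_j$ be the largest $j$-th diagonal entry among all the $P_i$ and $R_i$. Divide row $j$ of $q,A,M_i,N_i,P_i,Q_i,R_i,S_i$ by $d_j$. Positive row scaling preserves (H) and the solutions of (1), (3) and (4). We may therefore assume that the diagonal entries of $P_i$ and $R_i$ lie in $(0,1]$.

Let $(P,Q,N)$ be any of the triples $(P_i,Q_i,N_i)$ or $(R_i,S_i,N_i)$. Then $A=P-Q-N$ and $|I-P|=I-\langle P\rangle$, so (2) gives

$$
|I-P|+|Q|+|N|\le I-\langle A\rangle. \tag{5}
$$

Multiplying by $u=\langle A\rangle^{-1}e\ge0$, we get

$$
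0\le\big(|I-P|+|Q|+|N|\big)u\le u-e\le\theta u,\qquad \theta=1-\frac1{\max_ju_j}. \tag{6}
$$

In particular $u\ge e$ and $0\le\theta<1$. We use the norm $\|v\|=\max_j|v_j|/u_j$, so that $\|v\|\le c$ means $|v|\le cu$. Neither $u$ nor $\theta$ depends on the triple.

**Lemma 3.1** Under (H), problem (1) has a unique solution $z^*$. For each triple $(P,Q,N)$ and all $x,z\in\mathbb R^n$, the subproblem $\mathrm{LCP}(P,\,q-Qx-Nz)$ has a unique solution $y$, and

$$
\|y-z^*\|\le\theta\max\{\|x-z^*\|,\ \|z-z^*\|\}. \tag{7}
$$

*Proof.* Define

$$
F(y,x,z)=\big((I-P)y+Qx+Nz-q\big)_+ .
$$

Suppose each argument changes by at most $c$ in norm. Since $|a_+-b_+|\le|a-b|$, the value of $F$ changes entrywise by at most $c(|I-P|+|Q|+|N|)u$, which is at most $\theta cu$ by (6). Thus

$$
\|F(y,x,z)-F(y',x',z')\|\le\theta\max\{\|y-y'\|,\ \|x-x'\|,\ \|z-z'\|\}. \tag{8}
$$

By Lemma 1.1, the solutions of (1) are the fixed points of $v\mapsto F(v,v,v)$, and those of the subproblem are the fixed points of $v\mapsto F(v,x,z)$. Both maps are contractions of $\mathbb R^n$ by (8), so each has exactly one fixed point by the contraction principle.

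Applying (8) to $y=F(y,x,z)$ and $z^*=F(z^*,z^*,z^*)$ gives

$$
\|y-z^*\|\le\theta\max\{\|y-z^*\|,\ \|x-z^*\|,\ \|z-z^*\|\}.
$$

As $\theta<1$, the first term can attain the maximum only if it is zero. It may therefore be deleted, which gives (7). ∎

**Theorem 3.1** Under (H), Algorithm 2.1 is well defined. For all starting vectors and all $s(k,i)\ge1$, its iterates converge to the unique solution $z^*$ of (1). More precisely, $\|z^k-z^*\|\le\theta^k\delta_0$, where

$$
\delta_k=\max\big\{\|z^k-z^*\|,\ \max_i\|y_i^{k,0}-z^*\|\big\}.
$$

*Proof.* By Lemma 3.1, every half-step (3) or (4) has a unique solution. If it starts within distance $\delta_k$ of $z^*$, it ends within distance $\theta\delta_k\le\delta_k$. Induction on the half-steps gives $\|z^{k,i}-z^*\|\le\theta\delta_k$ for each $i$. Hence

$$
\Big|\sum_iE_iz^{k,i}-z^*\Big|\le\sum_iE_i\,|z^{k,i}-z^*|\le\theta\delta_k\,u. \tag{9}
$$

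So $z^{k+1}$ and all the $z^{k,i}$ lie within distance $\theta\delta_k$ of $z^*$, and $\delta_{k+1}\le\theta\delta_k$. ∎

This proves Theorems 3.1 and 3.2 of [1] together.

## RELAXED PARALLEL ALTERNATING TWO-STAGE ITERATIVE ALGORITHM

**Algorithm 4.1** Fix $\omega>0$ and run Algorithm 2.1 with Step 3 replaced by

$$
z^{k+1}=\omega\sum_iE_iz^{k,i}+(1-\omega)z^k.
$$

**Theorem 4.1** Assume (H) and $0<\omega<2/(1+\theta)$. For all starting vectors and all $s(k,i)\ge1$, the iterates of Algorithm 4.1 converge to $z^*$, with

$$
\|z^k-z^*\|\le\gamma^k\delta_0,\qquad \gamma=\omega\theta+|1-\omega|<1.
$$

*Proof.* Step 2 is unchanged, so $\|z^{k,i}-z^*\|\le\theta\delta_k$ and (9) still hold. The triangle inequality gives $\|z^{k+1}-z^*\|\le\gamma\delta_k$. Since $\gamma-\theta=|1-\omega|-(1-\omega)\theta\ge0$, it follows that $\delta_{k+1}\le\gamma\delta_k$. Finally,

$$
\gamma=\max\{1-\omega(1-\theta),\ \omega(1+\theta)-1\}<1. \qquad ∎
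$$

Because $2/(1+\theta)>1$, this contains Theorem 4.1 of [1], which is stated there without proof for $0<\omega<1$.
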